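# On the Pareto front between fingerprint accuracy and molecular retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular fingerprints predicted from tandem mass spectra are judged by their Tanimoto similarity to the truth and by whether they retrieve the correct candidate. De Waele et al. (2026) showed that the Bayes-optimal decisions for these metrics can differ, and observed a Pareto front across trained models. This leaves open how much of the trade-off is unavoidable. We determine the worst-case front over all predictors under their evaluation protocol, in the limit of fingerprints with many active bits. It is a straight line whose slope is an explicit function of two quantities: how similar, and how heavy, the competitors of the most probable candidate are. A rule that merges any two predictors attains this line, and an explicit construction shows that no predictor does better. For $l$ separated candidates with $w$ active bits each, the unavoidable loss is only of order $(\log l)/w$, and we find its sharp constant. Pairwise similarities do not determine the trade-off: with the same similarity matrix and the same probabilities, it can be absent or almost total.

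## 1 Introduction

A common way to identify a small molecule from its tandem mass spectrum is to predict a fingerprint and rank database candidates by their similarity to it [2, 3]. De Waele et al. [1] compared training losses for this pipeline on MassSpecGym [4]. Their IoU-trained transformer reaches a Tanimoto score of 22.1% and a top-1 hit rate (HR@1) of 9.4%. Contrastive training raises the hit rate to 18.5%, but gives a Tanimoto score of only 8.1%, even when tuned for that score. They explain this gap by regret bounds between the two Bayes-optimal decisions and describe the trade-off as fundamental. Comparing two decisions, however, does not rule out a third that does well on both metrics.

**Related work.** Regret bounds between multi-label metrics go back to [5, 6]. Recent work transfers regret from F1 to the Jaccard index [7] and studies such transfers in general [8]. Like [1], these papers ask how a prediction that is good for one metric can fare under another. We ask what the best prediction can achieve on both, in the spirit of the perception–distortion trade-off [9]. We know of no earlier bound of this kind for fingerprints. Other effects of the MassSpecGym evaluation are examined in [10]. Our proofs borrow randomized rounding [11], witness sets [12], and the probabilistic bounds for hitting sets (see [13]).

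This paper gives matching upper and lower bounds on the trade-off (Theorems 3.1–3.4). Its size depends on the *weights* of the candidates, meaning their numbers of active bits, which do not appear in the bounds of [1]. We also show that retrieval by Euclidean distance removes the loss caused by unequal weights (Proposition 3.7).

## 2 Problem setting and state-of-the-art

### 2.1 Evaluating a predicted fingerprint

We identify fingerprints with subsets of $[m]$ and write $J(A,B)=|A\cap B|/|A\cup B|$ for the Tanimoto similarity. Throughout, we condition on one spectrum. An *instance* is a set $\mathcal C$ of $l$ distinct nonempty candidates with a distribution $p$ on it. We write $c_\star$ for a mode, $p_\star=p(c_\star)$ and $w=|c_\star|$.

A prediction is a vector $z\in[0,1]^m$. We use the protocol of [1, Section 4], which thresholds $z$ to measure accuracy and uses the continuous $z$ for retrieval. Put
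$$[z]=\{i: z_i>\tfrac12\},\qquad z(A)=\sum_{i\in A}z_i .$$

- The **Tanimoto score** is $T(z)=\sum_{c\in\mathcal C}p(c)\,J([z],c)$.
- The **hit rate** $H(z)$ is the probability $p(c)$ of the retrieved candidate $c$. This candidate maximizes the cosine similarity to $z$, or equivalently the score $z(c)/\sqrt{|c|}$.

All results hold for any tie-breaking rule. For a randomized prediction, $T$ and $H$ denote expectations. The separate optima are $T^\star=\max_zT(z)$ and $H^\star=p_\star$. The *Pareto front* of an instance is
$$F(h)=\sup\{T/T^\star : H\ge hH^\star\},\qquad h\in[0,1],$$
where the supremum is over randomized predictions. Thus $F(1)$ is the fraction of the optimal Tanimoto score that is compatible with optimal retrieval. No loss function or architecture can exceed $F$.

### 2.2 Describing the candidate set

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme pairwise similarities in $\mathcal C$. De Waele et al. [1] bound the hit-rate regret of the similarity-optimal candidate by
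$$\min\Big\{p_\star,\ \frac{\sigma_{\max}-\sigma_{\min}}{1-\sigma_{\max}}(1-p_\star)\Big\},$$
and give a similar bound in the other direction.

We use two other parameters. For $\sigma\in[0,1)$ and $\rho\ge1$, call a candidate $c_\star$ **$(\sigma,\rho)$-regular** if every other candidate $c$ satisfies
$$J(c,c_\star)\le\sigma\qquad\text{and}\qquad |c|\le\rho\,|c_\star| .$$
One may always take $\sigma=\sigma_{\max}$. We abbreviate $s=2\sigma/(1+\sigma)$.

## 3 Theoretical analysis of the trade-off

### 3.1 The worst-case Pareto front

**Illustrative example.** Give each of $\{1,2\},\{1,3\},\{2,3\}$ probability $0.24$. Let the mode, with probability $0.28$, be either $\{4,5,6\}$ or $\{4,5\}$. Both instances have the same similarity matrix. In both, the Tanimoto-optimal fingerprint is $\{1,2,3\}$, which scores $0.48$ and ranks the mode last.

In the first instance, $z=(0.51,0.51,0.51,0.5,0.5,0.5)$ is optimal for both metrics. In the second, no $z$ with $[z]=\{1,2,3\}$ retrieves the mode. Enumeration shows that retrieving it lowers the best Tanimoto score to $0.416$.

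**The constant.** For $\lambda\ge1$ and $\kappa>0$, let
$$g(\lambda,\kappa)=\max_{0\le v\le1}\ \min\{1,\kappa(1+v)\}\,\frac{\lambda}{\lambda+v}.$$
This function is continuous and nondecreasing in both arguments. For $\kappa\le 1$, the maximum is attained at $v=\min\{1,1/\kappa-1\}$, and $g(1,\kappa)=\kappa$. For $b\ge1$, let
$$I(b)=\min\Big\{1,\frac{\sigma(1+b)}{1+\sigma}\Big\},\qquad \kappa(b)=\frac{\sqrt b-I(b)}{b-I(b)},\qquad \lambda(b)=\max\{1,\,b-I(b)\}.$$
Here $I(b)w$ bounds the overlap between the mode and a competitor of weight $bw$. Define
$$\alpha=\alpha(\sigma,\rho)=\min_{1\le b\le\rho}g\big(\lambda(b),\kappa(b)\big).$$

**Theorem 3.1 (Worst-case Pareto front).** *Fix $\sigma$, $\rho$ and $h$. Let $F_w(h)$ be the infimum of $F(h)$ over instances with a $(\sigma,\rho)$-regular mode of weight $w$ and at most $w^2$ candidates. Then*
$$\lim_{w\to\infty}F_w(h)=1-h\,\big(1-\alpha(\sigma,\rho)\big).$$

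The proof is in Appendix B.3. It also works with $w^2$ replaced by any bound between $2w+1$ and $e^{o(w)}$. Appendix A.1 shows that $\alpha\ge\sqrt2-1$ whenever $\rho\le11$, and that
$$\alpha(\sigma,\rho)=\frac{\sqrt\rho-I(\rho)}{\rho-I(\rho)}\qquad\text{for }\rho\le1+\min\{1,2\sigma\}. \tag{1}$$
In particular, $\alpha(\sigma,1)=1$ for every $\sigma<1$, and
$$1-\alpha\sim\frac{1+\sigma}{2(1-\sigma)}\,(\rho-1)\qquad\text{as }\rho\downarrow1 .$$
For orientation, [1] reports a median of $0.367$ for the largest Morgan-fingerprint similarity between the true molecule and another candidate. At this $\sigma$, the ratios $\rho=1.1,\ 1.25,\ 1.5$ give $\alpha\approx0.90,\ 0.80,\ 0.67$.

The next two theorems are the two halves of Theorem 3.1.

**Theorem 3.2 (Merging two predictors).** *Let $S\subseteq[m]$ be arbitrary. Let $c_\star$ be any $(\sigma,\rho)$-regular candidate of weight $w$, not necessarily a mode, and put*
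$$\delta=\sqrt{\frac{\ln(lw)}{(1-\sqrt\sigma)\,w}} .$$
*From $S$, $c_\star$ and $\mathcal C$, one can sample in $O(lm)$ operations a prediction $z$ that retrieves $c_\star$ with probability at least $1-1/w$ and satisfies*
$$\mathbb E\,J([z],Y)\ge(1-\delta)\,\alpha\,J(S,Y)\qquad\text{for every nonempty }Y\subseteq[m].$$

The proof is in Appendix A.2. The rule does not use $p$, so $S$ can come from an IoU-trained model and $c_\star$ from a contrastive one. Asymptotically, the merged prediction keeps the hit rate of the second model and a fraction $\alpha$ of the Tanimoto score of the first.

**Theorem 3.3 (Lower bound for all predictors).** *Fix $\sigma$ and $\rho$. There are $\varepsilon_w\to0$ such that the following holds for all large $w$ and all $\theta\in[w^{-1/2},\frac12]$. There is an instance with $p_\star=\theta$, a $(\sigma,\rho)$-regular mode of weight $w$, $l\le2w+1$ and $m\le(\rho+2)w$, in which every randomized prediction satisfies*
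$$T^\star-T\ \ge\ \frac{H}{H^\star}\,(1-2\theta)(1-\alpha)-\varepsilon_w .$$

The proof is in Appendix B.2. Since $\alpha<1$ for $\rho>1$, any fixed excess weight can force a loss that does not vanish, at any fixed $p_\star\in(0,\frac12)$.

### 3.2 The role of weights and separation

For equal weights, the loss in Theorem 3.1 tends to zero. The next result gives its exact rate.

**Theorem 3.4 (Equal weights).** *Fix $\sigma\in(0,1)$. Let $\Lambda(w,l)$ be the supremum of $1-F(1)$ over instances with at most $l$ candidates, all of weight $w$, and a $(\sigma,1)$-regular mode. Then*
$$\Lambda(w,l)\le\frac{k}{w+k},\qquad k=\Big\lceil\frac{\ln l}{\ln(1/s)}\Big\rceil .$$
*If $l\to\infty$ and $\ln l=o(w)$, then*
$$\Lambda(w,l)=(1+o(1))\,\frac{\ln l}{w\ln(1/s)} .$$

The proof, in Appendix C, adds at most $k$ bits to the Tanimoto-optimal fingerprint. For $l=256$ and $\sigma=0.367$, this is nine bits. At equal weights, cosine, soft Tanimoto and Euclidean scoring rank candidates identically, so the theorem covers all three.

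Three further statements, proved in Appendix D, show what each assumption contributes.

**Proposition 3.5 (Similarities do not determine the front).** *For every rational $\sigma\in(0,1)$ and every $\varepsilon>0$, there are two instances with the same probabilities, the same Tanimoto and cosine similarity matrices, and $\sigma_{\max}=\sigma$, such that $F(1)=1$ in one and $F(1)<\varepsilon$ in the other.*

**Proposition 3.6 (Near duplicates).** *In every instance, the mode can be retrieved with $T^\star-T\le\max\{0,1-2p_\star\}$. For $w\ge3$ and $\theta\in(1/w,\frac12]$, there is an instance with $p_\star=\theta$ and all weights in $\{w,w+1\}$ in which retrieving the mode forces $T^\star-T\ge1-2\theta-4/(w+1)$.*

Without separation, a single extra bit therefore produces essentially the largest possible trade-off.

**Proposition 3.7 (Euclidean scoring).** *Suppose retrieval minimizes $\|z-\mathbf 1_c\|_2$ instead. If $J(c,c_\star)\le\sigma$ for all $c\ne c_\star$ and all weights are at least $w_0$, then*
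$$1-F(1)\le\frac1{w_0}\Big(1+\frac{2\ln(lw)}{1-\sigma}\Big).$$

This bound does not involve $\rho$. The constant loss in Theorem 3.3 is thus a consequence of cosine scoring.

## 4 Discussion

The trade-off of [1] can be unavoidable, but disagreement between the two Bayes decisions does not suffice to make it so. For a separated mode with many active bits, a loss persists only if some competitor is heavier than the mode. Our results suggest two things to test in practice: merging an IoU-trained model with a contrastive one, and combining such a merge with Euclidean scoring.

We have run no experiments, and Theorem 3.2 is loose at typical sizes. For $w=50$, $l=256$ and $\sigma=0.367$, it has $\delta\approx0.7$. On a given spectrum, however, whether $S$ and $c_\star$ can be merged at no cost is a linear feasibility problem in $z$, which can be checked directly.

The positive results use the freedom that thresholding leaves in a continuous prediction, so they concern the protocol of Section 2.1. The extremal instances for Theorems 3.3 and 3.4 contain near duplicates away from the mode. The exact front when all pairs are separated remains open, as does the front for HR@$k$ with $k>1$.

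## A Proofs for the merging rule

The appendices use two published facts.

- **Hoeffding's inequality [14].** If $X$ is a sum of independent variables lying in intervals of lengths $r_i$, then $\mathbb P(X\le\mathbb EX-t)\le\exp(-2t^2/\sum_i r_i^2)$ for $t>0$.
- **Triangle inequality [15].** The function $1-J$ is a metric.

### A.1 Properties of the constant

We have
$$\frac1{\kappa(b)}-1=\frac{\sqrt b-1}{1-I(b)/\sqrt b}.$$
Where $I(b)<1$, the ratio $I(b)/\sqrt b=\frac{\sigma}{1+\sigma}(\sqrt b+1/\sqrt b)$ is nondecreasing. Where $I(b)=1$, the right-hand side equals $\sqrt b$. Hence $\kappa(b)$ decreases strictly from $\kappa(1)=1$. Also, $\lambda(b)=1$ exactly when $b\le1+\min\{1,2\sigma\}$. This proves (1).

Since $I(b)\le1$, we have $\kappa(b)\ge1/(1+\sqrt b)$ and $\lambda(b)\ge\max\{1,b-1\}$. So $g(\lambda(b),\kappa(b))$ is at least $1/(1+\sqrt b)$ for $b\le2$, and at least $2(\sqrt b-1)/b$ for $b\ge2$. On their ranges within $[1,11]$, both bounds are at least $\sqrt2-1$.

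**Lemma A.1.** *Let $c_\star$ be $(\sigma,\rho)$-regular and $S\subseteq[m]$. Put $\lambda=\max\{1,|S|/w\}$. Let $\kappa$ be the largest number in $(0,1]$ such that*
$$\kappa\,|(c\cap S)\setminus c_\star|\le\sqrt{w|c|}-|c\cap c_\star|\qquad\text{for all }c\in\mathcal C\setminus\{c_\star\}. \tag{2}$$
*Then $g(\lambda,\kappa)\ge\alpha$.*

*Proof.* The right-hand sides of (2) are positive, so $\kappa$ exists. If $\kappa=1$, then $g(\lambda,\kappa)=1$. Otherwise some $c$ attains equality in (2). Write
$$|c|=Bw,\qquad |c\cap c_\star|=iw,\qquad |(c\cap S)\setminus c_\star|=ew .$$
Then $\kappa=(\sqrt B-i)/e$ and $e\le\min\{\lambda,B-i\}$. Regularity gives $B\le\rho$ and $i\le I(B)$, and $\kappa<1$ forces $B>1$. Since $g$ is monotone, it suffices to find $b\in[1,\rho]$ with $\lambda(b)\le\lambda$ and $\kappa(b)\le\kappa$.

*Case 1: $B-I(B)\le\lambda$.* Take $b=B$. Then $\kappa\ge(\sqrt B-i)/(B-i)\ge\kappa(B)$, because the middle expression decreases in $i$.

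*Case 2: $B-I(B)>\lambda$.* Since $1-I(1)\le\lambda$, continuity gives $b\in[1,B)$ with $b-I(b)=\lambda$. The function $t\mapsto\sqrt t-I(t)$ is nondecreasing. Indeed, where $I(t)<1$ we have $\sigma t<1$, so $\frac1{2\sqrt t}\ge\frac{\sqrt\sigma}2\ge\frac\sigma{1+\sigma}$. Therefore
$$\kappa\ge\frac{\sqrt B-I(B)}{\lambda}\ge\frac{\sqrt b-I(b)}{\lambda}=\kappa(b).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

If $\delta\ge1$, take $z=\mathbf 1_{c_\star}$. Assume now that $\delta<1$.

**Step 1: The rule.** Take $\lambda$ and $\kappa$ from Lemma A.1. Let $v$ attain the maximum in $g(\lambda,\kappa)$, choosing $v=0$ if $\lambda=1$. Put $u=\min\{1,\kappa(1+v)\}$. Independently,

- put each bit of $c_\star$ into a set $A$ with probability $v$;
- put each bit of $S\setminus c_\star$ into a set $R$ with probability $(1-\delta)u$.

Let $z^0=\frac12(\mathbf 1_{c_\star}+\mathbf 1_A+\mathbf 1_R)$ and $S'=(S\cap c_\star)\cup A\cup R$. Set $z=z^0+\varepsilon\mathbf 1_{S'\setminus A}$, where $\varepsilon\in(0,\frac12]$ is small enough to preserve any strict lead of $c_\star$ under $z^0$. Then $z\in[0,1]^m$ and $[z]=S'$. All of this takes $O(lm)$ operations.

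**Step 2: Retrieval.** Fix $c\ne c_\star$ and let $\gamma=|c\cap c_\star|/\sqrt{w|c|}$. Since $|c\cap c_\star|\,|c\cup c_\star|\le w|c|$, we have $\gamma^2\le J(c,c_\star)\le\sigma$. Put
$$a=\frac{\mathbf 1_{c_\star}}{\sqrt w}-\frac{\mathbf 1_c}{\sqrt{|c|}},\qquad X=\langle2z^0,a\rangle .$$
Then $\|a\|_2^2=2(1-\gamma)$, and $c_\star$ strictly beats $c$ if $X>0$. By (2) and $u\le\kappa(1+v)$,
$$\mathbb EX=(1+v)\sqrt w\,(1-\gamma)-(1-\delta)u\,\frac{|(c\cap S)\setminus c_\star|}{\sqrt{|c|}}\ \ge\ \delta\sqrt w\,(1-\gamma).$$
The coordinates of $2z^0$ are independent and lie in intervals of length one. Hoeffding's inequality gives
$$\mathbb P(X\le0)\le e^{-\delta^2w(1-\gamma)}\le\frac1{lw}.$$
A union bound over $c$ proves the first claim.

**Step 3: Accuracy.** For every nonempty $Y$,
$$J(S',Y)\ge\frac{|((S\cap c_\star)\cup R)\cap Y|}{|S\cup Y|+|A|}.$$
The numerator and denominator are independent. By Jensen's inequality,
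$$\mathbb E\,J(S',Y)\ge(1-\delta)\,u\,\frac{|S\cup Y|}{|S\cup Y|+vw}\,J(S,Y).$$
Either $v=0$ or $|S\cup Y|\ge|S|=\lambda w$. In both cases the fraction is at least $\lambda/(\lambda+v)$. Finally, $u\lambda/(\lambda+v)=g(\lambda,\kappa)\ge\alpha$ by Lemma A.1. $\blacksquare$

**Consequence.** Let $S$ be Tanimoto-optimal and $c_\star$ a mode. Outcomes that fail to retrieve $c_\star$ contribute at most $T^\star/w$ to $\mathbb E\,T(z)$. Taking the best remaining outcome gives
$$F(1)\ge(1-\delta)\alpha-1/w. \tag{3}$$

## B Proofs for the lower bound

### B.1 From decoys to an instance

Let $c_\star$ and $S$ be disjoint, with $|S|=N\ge2$. Let $\mathcal D$ be a family of nonempty subsets of $c_\star\cup S$ other than $c_\star$, called *decoys*. Say that $\mathcal D$ *forces* $\beta\in[0,1]$ if $J([z],S)\le\beta$ for every $z$ that scores $c_\star$ at least as high as every decoy.

Given $q$ and $\theta\in(1/q,\frac12]$, form $Y_1,\dots,Y_q$ by replacing one fixed bit of $S$ with a different new bit for each $j$. The candidates are $c_\star$ with probability $\theta$, each $Y_j$ with probability $(1-\theta)/q$, and the decoys with probability zero. The unique mode is $c_\star$.

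**Lemma B.1.** *If $\mathcal D$ forces $\beta$, then every $z$ that retrieves $c_\star$ satisfies*
$$T^\star-T(z)\ge(1-2\theta)(1-\beta)-\frac4{N+1}. \tag{4}$$
*Moreover, every randomized prediction satisfies*
$$T^\star-T\ge\frac H{H^\star}(1-2\theta)(1-\beta)-\frac4{N+1}-\frac1{q\theta}. \tag{5}$$

*Proof.* Let $\eta=1-J(S,Y_j)=2/(N+1)$. Then $T^\star\ge T(\mathbf 1_S)=(1-\theta)(1-\eta)$.

Suppose $z$ retrieves $c_\star$, and put $t=J([z],S)\le\beta$. The triangle inequality gives $J([z],c_\star)\le1-t$ and $J([z],Y_j)\le t+\eta$. Hence
$$T(z)\le\theta(1-t)+(1-\theta)(t+\eta).$$
Subtracting gives $T^\star-T(z)\ge(1-2\theta)(1-t)-2\eta$, which proves (4).

If a randomized prediction retrieves $c_\star$ with probability $\pi$, then $H\le\pi\theta+1/q$. So $\pi\ge H/H^\star-1/(q\theta)$. Applying (4) on this event and $T(z)\le T^\star$ off it gives (5). $\blacksquare$

### B.2 Proof of Theorem 3.3

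**Step 1: The decoys.** Let $b$ attain the minimum defining $\alpha$. Put $I=I(b)$ and $e=b-I>0$, and note that $I\le\sigma(1+e)$. Define
$$n=\lfloor ew\rfloor,\qquad i=\lfloor\min\{Iw,\ \sigma(w+n)\}\rfloor,\qquad N=\max\{w,n\}.$$
Then $n/w\to e$, $i/w\to I$ and $N/w\to\lambda(b)$.

Arrange disjoint sets $c_\star$ and $S$, of sizes $w$ and $N$, on two cycles. For $j\in[w]$, let the decoy $d_j$ consist of $i$ consecutive bits of $c_\star$ and $n$ consecutive bits of $S$, both starting at position $j$. Each bit of $c_\star$ lies in $d_j$ for a fraction $i/w$ of the indices $j$. Each bit of $S$ does so for a fraction $n/N$, since either $N=w$ or every $d_j$ contains $S$. Repeated decoys count once as candidates.

**Step 2: What they force.** Suppose $z(d_j)/\sqrt{i+n}\le z(c_\star)/\sqrt w$ for all $j$. Averaging over $j$ and rearranging gives
$$\frac{z(S)}N\le\kappa_w\frac{z(c_\star)}w,\qquad\text{where }\ \kappa_w=\frac{\sqrt{w(i+n)}-i}{n}\to\kappa(b).$$
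Let $u=|[z]\cap S|/N$ and $v=|[z]\cap c_\star|/w$. By the definition of $[z]$, we have $z(S)/N\ge u/2$ and $z(c_\star)/w\le(1+v)/2$. Therefore $u\le\min\{1,\kappa_w(1+v)\}$, and
$$J([z],S)\le\frac{uN}{N+vw}\le g(N/w,\kappa_w)=:\beta_w .$$
By continuity, $\beta_w\to\alpha$.

**Step 3: The instance.** Apply Lemma B.1 with $q=w$. Each decoy has weight $i+n\le\rho w$ and similarity $i/(w+n)\le\sigma$ to $c_\star$. Each $Y_j$ has weight $N\le\rho w$ and is disjoint from $c_\star$. So the mode is $(\sigma,\rho)$-regular, $l\le2w+1$ and $m\le(\rho+2)w$. Inequality (5) gives the theorem with
$$\varepsilon_w=|\beta_w-\alpha|+\frac4{w+1}+w^{-1/2}.\qquad\blacksquare$$

### B.3 Proof of Theorem 3.1

Use the prediction behind (3) with probability $h$, and a Tanimoto-optimal prediction otherwise. Since $\delta\to0$, this gives $F_w(h)\ge1-h+h\alpha-o(1)$.

Conversely, $T\le T^\star\le1$ implies $T/T^\star\le1-(T^\star-T)$. Theorem 3.3 with $\theta=w^{-1/2}$ then gives $F_w(h)\le1-h(1-\alpha)+o(1)$. $\blacksquare$

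## C Proof of Theorem 3.4

At equal weights, candidates are ranked by $z(c)$, and $J(c,c_\star)\le\sigma$ is equivalent to $|c\cap c_\star|\le sw$.

**Step 1: Upper bound.** Draw $k$ bits of $c_\star$ independently and uniformly. The probability that some other candidate contains all of them is at most $(l-1)s^k<1$. So there is a set $A\subseteq c_\star$ with $|A|\le k$ that no other candidate contains. Let $S$ be Tanimoto-optimal and put
$$z=\tfrac12\mathbf 1_{S\cup c_\star}+\tfrac14\mathbf 1_A+\tfrac1{8w}\mathbf 1_S .$$
For $c\ne c_\star$,
$$z(c)\le\frac w2+\frac{|A|-1}4+\frac18<\frac w2+\frac{|A|}4\le z(c_\star).$$
Moreover, $[z]=S\cup A$, and every candidate $Y$ satisfies
$$J(S\cup A,Y)\ge\frac{|S\cap Y|}{|S\cup Y|+k}\ge\frac w{w+k}J(S,Y).$$
Hence $1-F(1)\le k/(w+k)$.

**Step 2: A covering family.** Fix $\eta\in(0,1)$, and now let
$$k=\Big\lfloor\frac{(1-\eta)\ln l}{\ln(1/s)}\Big\rfloor,\qquad n=\big\lfloor\min\{k^2,\sqrt{kw}\}\big\rfloor .$$
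Then $k\to\infty$, $k=o(n)$ and $n=o(w)$. Split $[w]$ into $n$ blocks of size at most $\lceil w/n\rceil$. Put $t=\lfloor sw/\lceil w/n\rceil\rfloor$, so that $t/n\to s$.

A uniformly random union of $t$ blocks has size at most $sw$. It contains any $k$ given blocks with probability at least $\pi=((t-k)/n)^k$. Draw $L=\lceil n/\pi\rceil$ such unions independently. The probability that some $k$ blocks lie together in none of them is at most $2^ne^{-L\pi}<1$.

So there is a family $\mathcal P$ of subsets of $[w]$, each of size at most $sw$, such that every set of at most $k$ points lies in some member. Its size is at most $L=l^{1-\eta+o(1)}$.

**Step 3: Lower bound.** Let $c_\star=\{a_1,\dots,a_w\}$ and $S=\{b_1,\dots,b_w\}$ be disjoint. For $P\in\mathcal P$, take the decoy
$$d_P=\{a_j:j\in P\}\cup\{b_j:j\notin P\}.$$
It has weight $w$ and shares at most $sw$ bits with $c_\star$.

Given $z$, let $M=\{j: a_j\in[z]\text{ or }b_j\notin[z]\}$. For $j\notin M$ we have $z_{b_j}>\frac12\ge z_{a_j}$. If $|M|\le k$, then $M\subseteq P$ for some $P\in\mathcal P$, and $z(d_P)>z(c_\star)$ because $P\ne[w]$.

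Suppose no decoy beats $c_\star$. Then $m_a=|[z]\cap c_\star|$ and $m_b=|S\setminus[z]|$ satisfy $m_a+m_b\ge|M|>k$. Hence
$$J([z],S)\le\frac{w-m_b}{w+m_a}\le\frac w{w+m_a+m_b}\le\frac w{w+k}.$$

Apply (4) with $q=\lfloor l/2\rfloor$ and $\theta=2/q$. For large $l$, the instance has at most $1+L+q\le l$ candidates, all of weight $w$. Its mode is unique and $T^\star\le1$, so
$$1-F(1)\ge\Big(1-\frac4q\Big)\frac k{w+k}-\frac4{w+1}=(1-\eta-o(1))\frac{\ln l}{w\ln(1/s)} .$$
Since $\eta$ was arbitrary, the theorem follows. $\blacksquare$

## D Proofs of Propositions 3.5–3.7

**Proof of Proposition 3.5.** Choose $N$ with $sN$ an integer, and $q\ge4$. Let $Y_1,\dots,Y_q$ have weight $N$, share a core of $sN$ bits, and be otherwise disjoint. Their pairwise similarity is $s/(2-s)=\sigma$. Let $c_\star$ be disjoint from all of them, with probability $\theta=2/q$, and spread the remaining probability evenly. Neither similarity matrix depends on $w$.

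First let $w=N+1$, and let $S$ be Tanimoto-optimal. The prediction $z=\frac12\mathbf 1_{S\cup c_\star}+\eta\mathbf 1_S$ has $[z]=S$. It gives $c_\star$ a score of at least $\frac12\sqrt{N+1}$ and each $Y_j$ a score of at most $(\frac12+\eta)\sqrt N$. For small $\eta>0$, it retrieves $c_\star$, so $F(1)=1$.

Now let $w=1$. Retrieving $c_\star$ forces $z(Y_j)\le\sqrt N$, and hence $|[z]\cap Y_j|\le2\sqrt N$. Thus $T(z)\le\theta+2/\sqrt N$, whereas predicting the core shows $T^\star\ge(1-\theta)s$. For large $q$ and $N$, we get $F(1)<\varepsilon$. $\blacksquare$

**Proof of Proposition 3.6.** The first claim is the classical majority argument for metric medians. For any $S$, put $d=1-J(S,c_\star)$. The triangle inequality gives
$$T(\mathbf 1_S)-T(\mathbf 1_{c_\star})\le-p_\star d+(1-p_\star)d\le\max\{0,1-2p_\star\}.$$

For the second claim, take disjoint sets $c_\star$ and $S$ of weight $w$, with the decoys $c_\star\cup\{j\}$ for $j\in S$. If no decoy beats $c_\star$, then for all $j\in S$,
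$$z_j\le z(c_\star)\big(\sqrt{1+1/w}-1\big)\le w\cdot\frac1{2w}=\frac12 .$$
So the decoys force $\beta=0$. Apply (4) with $q=w$. $\blacksquare$

**Proof of Proposition 3.7.** Let $r=\ln(lw)/((1-\sigma)w)$. The claim is trivial if $r>1$, so assume $r\le1$. Let $S$ be Tanimoto-optimal. Obtain $S'$ from $S$ by flipping each bit of $S\triangle c_\star$ independently with probability $r$. Put
$$z^0=\tfrac12(\mathbf 1_{S'}+\mathbf 1_{c_\star}),\qquad z=z^0+\varepsilon\mathbf 1_{S'\setminus c_\star},$$
with $\varepsilon>0$ small enough to preserve strict comparisons. Then $[z]=S'$.

For $c\ne c_\star$, the difference $\|z^0-\mathbf 1_c\|_2^2-\|z^0-\mathbf 1_{c_\star}\|_2^2$ counts the bits of $c\triangle c_\star$ on which $S'$ agrees with $c_\star$. Since $|c\triangle c_\star|\ge(1-\sigma)w$, this count is zero with probability at most $e^{-r(1-\sigma)w}=1/(lw)$. So $z$ retrieves $c_\star$ with probability at least $1-1/w$.

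Deletions from $S$ and additions to $S$ are independent. As in Step 3 of Appendix A.2, every candidate $Y$ satisfies
$$\mathbb E\,J(S',Y)\ge\frac{(1-r)|S\cap Y|}{|S\cup Y|+rw}\ge\Big(1-r-\frac{rw}{w_0}\Big)J(S,Y).$$
The argument for (3) gives $1-F(1)\le r+rw/w_0+1/w$. The claim follows from $w\ge w_0$. $\blacksquare$
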